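# Volatility Estimation in the Cox-Ingersoll-Ross Model under Anticipative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for diffusions observed at random times normally requires that the times do not depend on the future of the process. We remove this restriction and find minimax rates for the volatility parameter $\sigma^2$ of the stationary Cox-Ingersoll-Ross model, over a compact parameter set and without the Feller condition.

First, let a path on $[0,1]$ be observed at arbitrary random times with gaps of at most $1/T$. The optimal rate is then $T^{-1/4}$ rather than $T^{-1/2}$, and foresight of half a sampling interval already causes the whole loss. With a fixed bound on the gaps and a growing span, no polynomial rate is attainable.

Second, let an agent who knows the entire path report $m$ of $T$ equidistant values on $[0,1]$ and falsify up to $k$ of them, where $k<m/2$ is known. Then $\sigma^2$ can be estimated consistently, uniformly over such agents, if and only if $m-2k=T^{1-o(1)}$. The optimal rate is $\ln(T/(m-2k))/\ln T$, provided $m-2k\le T-T^{1-\alpha}$ for a small constant $\alpha>0$. Thus, unlike with independent data, a fixed fraction of adversarial deletions leaves no asymptotic bias. Both fixed-span rates extend to smooth scalar diffusions with a multiplicative volatility parameter and unattainable boundaries.

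**Keywords:** Cox-Ingersoll-Ross process, anticipative sampling, missing not at random, adversarial contamination, minimax rate, coupling.

**JEL classification:** C13, C14, C22, C58.

## 1 Introduction

The square-root diffusion of Feller (1951), brought to finance by Cox et al. (1985), solves

$$dX_t=(a+bX_t)\,dt+\sigma\sqrt{X_t}\,dW_t. \tag{1}$$

We call it the *CIR process* and write $\theta=(a,b,\sigma^2)$. For $a>0$ and $b<0$ it has a Gamma stationary law whose shape is the *Feller index* $\kappa=2a/\sigma^2$. It reaches zero when $\kappa<1$, and we allow this throughout.

Amengual and Puig-Codina (2026) develop exact Bayesian inference for equation 1 and prove a Bernstein-von Mises theorem for equidistant data. Their samplers also cover random times and missing values. For this they assume that the times are non-anticipative and that values are missing at random, and they name insider trading as a case left out. Their application finds $\sigma^2$ sharply determined, which they attribute to the quadratic variation of the path. We ask how much of this precision survives when whoever selects the observations knows the future.

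Two strands of literature bear on the question. The first studies random sampling. Aït-Sahalia and Mykland (2003) and Chorowski and Trabs (2016) treat exogenous times, and Duffie and Glynn (2004) a state-dependent intensity. Fukasawa (2010) and Li et al. (2014) treat stopping times, under which realized variance keeps its $T^{-1/2}$ rate. Davis et al. (2018) show that the restriction to stopping times matters: partitions that depend on the whole path can give Brownian motion any quadratic variation. That rules out one estimator, but does not say what others can achieve.

The second strand studies unrestricted selection and contamination, mostly of independent data, cf. Huber (1964), Chen et al. (2018) and Ma et al. (2024). There, tampering with a fixed fraction of the sample, after seeing it, leaves a bias that no sample size removes. Papantoni-Kazakos and Gray (1979) formulate robustness for stationary series through couplings of whole paths, and we take the same view. In probability, Balka and Peres (2014) study how regular Brownian motion can be on a set chosen after seeing the path.

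Our objective is to determine the optimal rates, which to our knowledge have not been obtained for anticipative sampling of any diffusion. We work with the stationary process over a compact parameter set. On a unit span the answers are as follows, with the classical first row included for comparison.

| Observation scheme | Optimal rate for $\sigma^2$ |
|---|---|
| Stopping times, gaps at most $1/T$ | $T^{-1/2}$ |
| Arbitrary random times, gaps at most $1/T$ | $T^{-1/4}$ |
| Any $m$ of $T$ equidistant values, up to $k$ of them false, with $1\le m-2k\le T-T^{1-\alpha}$ | $\ln\big(T/(m-2k)\big)/\ln T$ |

In the second row the main work is the lower bound. Gloter and Jacod (2001) found the same exponent under measurement noise, but here every recorded value is exact.

In the third row the main work is the upper bound. It implies that $\sigma^2$ is recovered at rate $1/\ln T$ after an adversary deletes 99% of the sample, or replaces 49% of it. The reason is that volatility is visible at about $\ln T$ time scales, and each scale has to be disguised separately.

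Section 2 treats anticipative times with bounded gaps (Proposition 1 and Theorem 1). Section 3 bounds how often Brownian paths with different variances can agree (Proposition 2 and Theorem 2) and deduces the rate under deletion and falsification (Theorem 3). Section 4 covers other diffusions and Bayesian inference, and Section 5 gives concluding remarks. Appendix A contains the proofs.

## 2 Anticipative Observation Times

**Assumption 1** *Stationary model.* $X$ is a stationary solution of equation 1, with $\theta$ in a compact box $\Theta\subset(0,\infty)\times(-\infty,0)\times(0,\infty)$ with nonempty interior. The span $H$ and the mesh $\Delta$ satisfy $0<\Delta\le1\le H$, and $T=H/\Delta$.

A *$\Delta$-scheme* is a random finite set $S\subset[0,H]$ such that every point of $[0,H]$ is within $\Delta$ of $S$. The joint law of $(X,S)$ is otherwise unrestricted and unknown. The data are $\{(t,X_t):t\in S\}$.

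### 2.1 What Foresight Can Conceal

Let $Y=2\sqrt X/\sigma$. Then $d(Y^2)=(2\kappa+bY^2)\,dt+2Y\,dW$, and away from zero

$$dY_t=\mu(Y_t)\,dt+dW_t,\qquad \mu(y)=\frac{\kappa-1/2}{y}+\frac{by}{2}. \tag{2}$$

For $\tau>0$ put $u(y)=y/\sqrt\tau+\ln(y/\sqrt\tau)$, and call $[3j\tau,3(j+1)\tau]$ the $j$-th *window*.

**Proposition 1** *Oscillating Copy*

Fix $\theta\in\Theta$. There is $c_0>0$ such that, for every $\tau\in(0,1]$, one can construct a process $Y^*$ with the same law as $Y$ and the following properties.

i. $Y^*=Y$ at the endpoints of the windows. On each window, $Y^*$ is a function of $Y$ on that window and of independent randomness, and it has the same conditional law as $Y$ given the endpoints.

ii. Almost surely, for every $j$, the differences $u(Y^*_t)-u(Y_t)$ at $t=(3j+1)\tau$ and $t=(3j+2)\tau$ have opposite signs and absolute value at least $c_0$.

Any continuous path $\tilde Y$ with $|u(\tilde Y_t)-u(Y_t)|<c_0$ at these times must cross $Y^*$ in the middle third of every window. Observed only at the crossings, $\tilde Y$ is indistinguishable from the process $Y^*$, which has exactly the original law. The choice of times can therefore conceal an arbitrary perturbation of order $\min\{\sqrt\tau,Y_t\}$.

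### 2.2 The Optimal Rate

**Theorem 1** *Minimax Rate under Anticipative Times*

Let Assumption 1 hold.

i. There is an estimator such that, for every $\varepsilon>0$ and some $C=C(\varepsilon,\Theta)$,

$$\mathbb P\Big(|\hat\sigma^2-\sigma^2|>C\max\{T^{-1/4},\sqrt\Delta\}\Big)\le\varepsilon$$

for all $\theta\in\Theta$, all $H$ and $\Delta$, and all $\Delta$-schemes.

ii. Let $r=T^{-1/4}$ if $H\Delta\le1$, and $r=\sqrt{\Delta/\ln(eH\Delta)}$ otherwise. For every interior point $\theta_0$ and every $\varepsilon>0$ there is $c>0$ with the following property. For all $H$ and $\Delta$ there is $\theta_1\in\Theta$ with

$$\sigma_1^2-\sigma_0^2\ge cr,\qquad a_1-a_0\ge cr,$$

and there are $\Delta$-schemes under $\theta_0$ and $\theta_1$ whose data have laws within $\varepsilon$ in total variation.

In both schemes of part ii, consecutive times $t_j$ are between $\Delta/2$ and $\Delta$ apart. Moreover, each $t_j+\Delta/2$ is a stopping time of a filtration in which $X$ is Markov with the CIR transition law.

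By part ii, every estimator errs by at least $cr/2$, with probability at least $(1-\varepsilon)/2$, in one of the two cases. So $T^{-1/4}$ is the minimax rate whenever $H\Delta\le1$. For longer spans the rate is $\sqrt\Delta$ up to a factor $\sqrt{\ln(eH\Delta)}$, a gap that we do not close.

The estimator in part i discards most of the data. It computes a drift-corrected realized variance on a deterministic grid of step $\min\{1,\sqrt{H\Delta}\}$. Sparse sampling is also a familiar remedy for microstructure noise, cf. Zhang et al. (2005).

## 3 Missing and Falsified Observations

We now drop the bound on the gaps. Let $T$ be an integer and consider the sample $X_\Delta,\dots,X_{T\Delta}$. An *$(m,k)$-report* consists of $m\le T$ of the dates and one value for each, such that at most $k$ values are false. Both the dates and the false values may depend on the whole path and on extra randomness. The econometrician knows $k$ but not which values are false. The case $k=0$ is unrestricted missingness.

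### 3.1 A Statistic That Uses All Time Scales

For $x,x'\in\mathbb R^N$ let

$$d_N(x,x')=\frac1N\sum_{i=1}^N\min\{1,|x_i-x_i'|\}.$$

A function or a set is *shift-invariant* if it is unchanged when the same constant is added to all coordinates. Call $F:\mathbb R^N\to\mathbb R$ *admissible* if it is shift-invariant and $|F(x)-F(x')|\le d_N(x,x')$. Altering a fraction $p$ of the coordinates then moves $F$ by at most $p$.

Write $w=(W_1,W_2,\dots)$ for a standard Gaussian random walk of the appropriate length, and $g_F(\sigma)=\mathbb E\{F(\sigma w)\}$. For an average of a bounded function of the increments, the sensitivity $g_F'(1)$ is bounded in $N$. It is possible to do much better.

**Proposition 2** *Logarithmic Sensitivity*

There are $c>0$, even integers $N_0<N_1<\cdots$ with $N_{j+1}\le N_j^3$, and admissible functions $F_j$ on $\mathbb R^{N_j}$ such that $g_{F_j}'(1)\ge c\ln N_j$.

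The proof applies a given statistic at a fine scale and at a coarse scale, and adds the results. This doubles the sensitivity. On typical paths it barely increases the Lipschitz constant, because no stretch of time can move both terms. The extension theorem of McShane (1934) then restores admissibility on all paths, so the step can be repeated. Extending a statistic from well-behaved inputs is also used in differential privacy, cf. Kasiviswanathan et al. (2013).

### 3.2 How Often Two Brownian Paths Can Agree

**Theorem 2** *Agreement Bound*

Let $0<\sigma_-<\sigma_+$. There are $c_*,\delta_0\in(0,1)$ such that, for each $\delta\in(0,\delta_0]$, some integer $2\le M\le\delta^{-13}$ has the following property. For every $n=M^J$ with $J\ge1$ there are shift-invariant sets $G_\sigma\subset\mathbb R^n$, $\sigma\in[\sigma_-,\sigma_+]$, such that

i. $\mathbb P(\sigma w\in G_\sigma)\ge1-1/n$;

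ii. if $x\in G_\sigma$, $x'\in G_{\sigma'}$ and $|\sigma-\sigma'|\ge\delta$, then $\#\{i:x_i=x_i'\}\le n^{1-c_*\delta}$.

Part ii is deterministic, so it applies to every coupling of the two walks. The linear dependence of the exponent on $\delta$ is optimal, by the coupling in the proof of Theorem 3.

### 3.3 The Optimal Rate

**Theorem 3** *Minimax Rate under Deletion and Falsification*

Let Assumption 1 hold with $\Delta<1$, and let $m>2k$. Put

$$f=\frac{m-2k}{T},\qquad r=\frac{\ln(1/f)}{\ln(1/\Delta)}.$$

i. There are $\alpha,C>0$, depending only on $\Theta$, such that whenever $f\le1-\Delta^\alpha$ some estimator satisfies

$$\mathbb P\big(|\hat\sigma^2-\sigma^2|>Cr\big)\le C\Delta^\alpha$$

for all $\theta\in\Theta$ and all $(m,k)$-reports.

ii. Let $H=1$. There is $c>0$, depending only on $\Theta$, such that every estimator satisfies $\mathbb P(|\hat\sigma^2-\sigma^2|\ge cr)\ge c$ for some $\theta\in\Theta$ and some $(m,k)$-report.

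In particular, for $H=1$, uniformly consistent estimation of $\sigma^2$ is possible if and only if $\ln(m-2k)/\ln T\to1$.

If a fixed fraction $p$ of the sample is deleted, the rate is $\ln(1/(1-p))/\ln T$. For independent $\mathcal N(0,\sigma^2)$ data the same adversary forces an error of order at least $p$ at every sample size.

The estimator in part i is of minimum-distance type, cf. Donoho and Liu (1988). It establishes what the data contain, and we make no claim that it is computationally practical.

## 4 Other Diffusions and Bayesian Inference

On a fixed span, the rates do not depend on the square-root specification.

**Assumption 2** *Smooth scalar diffusion.* $X$ is a known one-to-one transformation of a solution of $dY_t=\mu(Y_t;\theta)\,dt+\sigma\,dW_t$ on $\mathbb R$ or $(0,\infty)$ that does not reach the boundary. The parameter $\theta$ ranges over a compact box with nonempty interior and has $\sigma^2>0$ as a coordinate. The functions $\mu$ and $\partial_y\mu$ and the density of $Y_0$ are continuous in $(y,\theta)$, and that density is positive.

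This covers the stationary Vasicek model. It also covers the stationary $3/2$ model, viewed as the reciprocal of a CIR process with $\kappa\ge1$.

**Corollary 1** *Smooth Diffusions on a Fixed Span*

Let Assumption 2 hold, with $H=1$ and $T\to\infty$. The minimax rate for $\sigma^2$ is $T^{-1/4}$ over $1/T$-schemes. It is $\ln(1/f)/\ln T$ over $(m,k)$-reports with $0<f\le1-T^{-\alpha}$, for some $\alpha>0$. Here the upper bounds hold with any prescribed probability less than one, and the lower bounds with probability bounded away from zero.

The lower bounds apply to Bayesian procedures, since a posterior is a function of the data whatever the prior and whatever model is adopted for the times. Consider fixed $\Delta$ and $H\to\infty$, the low-frequency regime of Amengual and Puig-Codina (2026). By Theorem 1, no posterior for $\sigma^2$ or $a$ can contract faster than $(\ln T)^{-1/2}$ uniformly over $\Theta$ and over schemes with foresight $\Delta/2$. Hence no Bernstein-von Mises theorem at a polynomial rate can hold uniformly over that class.

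## 5 Conclusion

On a fixed span, a small amount of foresight halves the exponent in the rate for volatility. Yet complete foresight, together with the power to delete most of the sample, does not prevent consistent estimation. In the CIR model neither result needs the Feller condition.

We leave open the logarithmic factor in Theorem 1 for long spans, lower bounds for $b$ and $\kappa$, and whether an efficiently computable estimator attains the rate in Theorem 3.

## A Proofs

The positive constants $c$ and $C$ may change from line to line. They depend only on the parameter set and, in lower bounds, on $\theta_0$.

**Proof of Proposition 1.**

Put $z_i=Y_{i\tau}/\sqrt\tau$. By the Poisson-Gamma form of the CIR transition law, this chain has transition density

$$2B^\kappa z'^{\,2\kappa-1}\exp\big\{-Az^2-Bz'^2+\Phi(\sqrt{AB}\,zz')\big\},$$

where $B=b\tau/(2(e^{b\tau}-1))$, $A=e^{b\tau}B$ and

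$$\Phi(y)=\ln\sum_{h\ge0}\frac{y^{2h}}{h!\,\Gamma(\kappa+h)}=\ln\big(y^{1-\kappa}\,\mathbf I_{\kappa-1}(2y)\big).$$

The numbers $A$ and $B$ are bounded for $\tau\le1$. The function $\Phi$ is smooth and increasing on $[0,\infty)$. Hankel's expansion, which may be differentiated term by term, gives $\Phi(y)=2y-(\kappa-\frac12)\ln y+\text{const}+O(1/y)$ as $y\to\infty$. Hence

$$0\le\Phi'(y)\le C,\qquad y^2|\Phi''(y)|\le C. \tag{3}$$

Consider the first window. Let $v_i=z_i+\ln z_i=u(Y_{i\tau})$. As a function of $v$, the variable $z$ has derivatives $\dot z=z/(1+z)$ and $\ddot z=z/(1+z)^3$. Given $(z_0,z_3)$, the log density of $(v_1,v_2)$ is, up to a constant,

$$\sum_{i=1}^2\big[2\kappa\ln z_i-\ln(1+z_i)-(A+B)z_i^2\big]+\sum_{i=0}^2\Phi(y_i),\qquad y_i=\sqrt{AB}\,z_iz_{i+1}.$$

Differentiate twice in the direction $(1,-1)$. Each bracket has a bounded second derivative. Also $|\dot y_i|\le y_i$ and $\ddot y_i\ge-2\sqrt{AB}$, because $0\le\dot z\le\min\{1,z\}$ and $\ddot z\ge0$. By equation 3,

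$$\Phi''(y_i)\,\dot y_i^2+\Phi'(y_i)\,\ddot y_i\ge-C.$$

Thus the density $p$ of $v_1$ given $(z_0,z_3,v_1+v_2)$ satisfies $(\ln p)''\ge-C$, uniformly in the conditioning values. For every $v$,

$$1\ge p(v)\int_{\mathbb R} e^{(\ln p)'(v)t-Ct^2/2}\,dt\ge p(v)\sqrt{2\pi/C}.$$

So $p\le1/(2c_0)$ for some constant $c_0>0$.

Let $P$ be the distribution function of $p$, and set

$$v_1^*=P^{-1}\big(P(v_1)+\tfrac12 \bmod 1\big),\qquad v_2^*=v_1+v_2-v_1^*.$$

This preserves the conditional law. Since $p$ has mass $1/2$ between $v_1$ and $v_1^*$, we have $|v_1^*-v_1|\ge c_0$. Also $v_2^*-v_2=-(v_1^*-v_1)$.

Keep the endpoints of the window, and join the four new values by conditionally independent bridges of $Y$. Do the same in every window. The windows are conditionally independent given their endpoints, so $Y^*$ has the law of $Y$. $\square$

**Proof of Theorem 1.**

*Part i.* Let $\hat X_t$ be the observation nearest in time to $t$. For every scheme,

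$$|\hat X_t-X_t|\le e_t:=\sup_{t'\in[0,H],\,|t'-t|\le\Delta}|X_{t'}-X_t|,\qquad\|e_t\|_{L^4}\le C\sqrt\Delta, \tag{4}$$

by the Burkholder-Davis-Gundy inequality. The variable $e_t$ does not depend on the scheme. All $O_P$ terms below are uniform in $\theta$, $H$, $\Delta$ and the scheme.

The stationary mean, variance and unit-lag autocorrelation are $-a/b$, $a\sigma^2/(2b^2)$ and $e^b$. So the map $\theta\mapsto\mathbb E\{(X_0,X_0^2,X_0X_1)\}$ is bi-Lipschitz on $\Theta$. Estimate these three moments from $\hat X$ at integer times, and let $\tilde\theta\in\Theta$ minimize the distance to the estimates. Covariances of polynomials in $X$ decay geometrically, so equation 4 gives

$$\tilde\theta-\theta=O_P(H^{-1/2}+\sqrt\Delta).$$

Let $s=\min\{1,\sqrt{H\Delta}\}\ge\Delta$ and $n=\lfloor H/s\rfloor$. The CIR conditional moments give

$$\mathbb E\{(X_s-x)^2\mid X_0=x\}=s\sigma^2x+s^2q_s(x;\theta).$$

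Here $q_s$ is quadratic in $x$, with coefficients that are bounded and Lipschitz in $\theta$, uniformly in $s\le1$. Let $\hat\sigma^2$ be the projection onto the parameter range of

$$\frac{\sum_{j=0}^{n-1}\big[(\hat X_{(j+1)s}-\hat X_{js})^2-s^2q_s(\hat X_{js};\tilde\theta)\big]}{s\sum_{j=0}^{n-1}\hat X_{js}}.$$

Before projection, the error multiplied by $n^{-1}\sum_j\hat X_{js}$ equals

$$\frac1{ns}\sum_{j=0}^{n-1}\big[(\hat X_{(j+1)s}-\hat X_{js})^2-s\sigma^2\hat X_{js}-s^2q_s(\hat X_{js};\tilde\theta)\big].$$

We bound this in three parts.

- With $(X,\theta)$ in place of $(\hat X,\tilde\theta)$, the summands are martingale differences with variance at most $Cs^2$. They contribute $O_P(\sqrt{s/H})$.
- Replacing $X$ by $\hat X$ changes each summand by at most $C\sqrt{s\Delta}$ in $L^1$, by equation 4. This contributes $O_P(\sqrt{\Delta/s})$.
- Replacing $\theta$ by $\tilde\theta$ contributes $s\,O_P(H^{-1/2}+\sqrt\Delta)$, which is no larger.

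The total is $O_P(\max\{T^{-1/4},\sqrt\Delta\})$.

It remains to bound the denominator from below. If $n^{-1}\sum_jX_{js}<y$, then at least half of the terms are below $2y$. This has probability at most $2\,\mathbb P(X_0<2y)$. Together with equation 4, this proves the claim for $\Delta\le\Delta_0(\varepsilon)$. For larger $\Delta$ the claim follows from the projection, after enlarging $C$.

*Part ii.* Work under $\theta_0$, with $Y$ as in equation 2. Let $R>0$ and $\delta\in(0,1)$, to be chosen in Step 3.

*Step 1: an absolutely continuous process that tracks $Y$.* Fix a smooth function $\chi$ with $0\le\chi'\le1$, $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$. Then $y-2\le\chi(y)\le(y-1)_+$. The process $\bar Y=R\chi(Y/R)$ satisfies $d\bar Y=\beta\,dt+\gamma\,dW$, where

$$|\beta|\le C(R^{-1}+Y)\,\mathbb I\{Y>R\},\qquad|\gamma|\le\mathbb I\{Y>R\}.$$

Let $V(x)=-4\ln(1-x^2)$ on $(-1,1)$. Direct differentiation gives $V''\le V'^2/2+8$. Define $\bar L$ pathwise by

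$$\bar L_0=\bar Y_0,\qquad\frac{d\bar L_t}{dt}=\frac{V'(\xi_t)}R,\qquad\xi_t=\frac{\bar Y_t-\bar L_t}R.$$

By Itô's formula, the drift of $V(\xi)$ is

$$\frac{V'\beta}R-\frac{V'^2}{R^2}+\frac{V''\gamma^2}{2R^2}\le-\frac{V'^2}{2R^2}+\beta^2+\frac{4\gamma^2}{R^2}.$$

Stop when $V(\xi)$ reaches a high level, take expectations, and let the level increase. It follows that $\xi$ never reaches $\pm1$. Since $Y_0$ has Gaussian tails, it also follows that, for some $c_1>0$,

$$\mathbb E\int_0^H\Big(\frac{d\bar L_t}{dt}\Big)^2dt\le CH\,\mathbb E\big\{(R^{-2}+Y_0^2)\,\mathbb I\{Y_0>R\}\big\}\le CHR^{-2}e^{-c_1R^2}. \tag{5}$$

Set $L=R\chi(\bar L/R)$. From $|\bar L-\bar Y|<R$ we obtain

$$L=0\ \text{ when }Y\le R,\qquad0\le Y-L\le\min\{Y,5R\}. \tag{6}$$

*Step 2: a nearby path with larger volatility.* Define

$$\tilde Y=Y+\delta(Y-L),\qquad Z=\frac{\tilde Y}{1+\delta}=Y-\frac{\delta}{1+\delta}L.$$

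Changing volatility within a narrow band around a path is reminiscent of arguments for transaction costs, cf. Kusuoka (1995). Since $Z=Y$ when $Y\le R$, Itô's formula gives, at all times,

$$d(Z^2)=(2\kappa+bZ^2)\,dt+2Z\,(dW+h\,dt),\qquad h=\mu(Y)-\mu(Z)-\frac{\delta}{1+\delta}\frac{dL}{dt},$$

with $h=0$ when $Y\le R$. We have $|\mu(Y)-\mu(Z)|\le C\delta(R^{-1}+Y)\,\mathbb I\{Y>R\}$ and $|dL/dt|\le|d\bar L/dt|$. By equation 5,

$$\mathbb E\int_0^Hh^2\,dt\le CH\delta^2R^{-2}e^{-c_1R^2}. \tag{7}$$

*Step 3: change of measure.* Take $R=(H\Delta)^{1/4}$ if $H\Delta\le1$, and $R^2=1+\ln(H\Delta)/c_1$ otherwise. Let $\delta=\eta\sqrt\Delta/R$ for a small $\eta>0$. Then $c\eta r\le\delta\le\eta$, and the bound in equation 7 is at most $C\eta^2$.

Let $\zeta$ be the first time at which $\int_0^th^2\,dt'$ reaches $\eta$, so that $\mathbb P(\zeta\le H)\le C\eta$. After $\zeta\wedge H$, set $h=0$, let $Z$ continue to solve its equation, and keep $\tilde Y=(1+\delta)Z$.

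Now $Z_0$ is the image of $Y_0$ under a diffeomorphism of $(0,\infty)$ that moves $y$ by at most $\delta y$ and has derivative in $[1-\delta,1]$. By Scheffé's lemma, the law of $Z_0$ tends to that of $Y_0$ in total variation as $\delta\to0$, uniformly in $R$. Let $\varrho$ be the density of the law of $Y_0$ with respect to that of $Z_0$, and define

$$\frac{d\mathbb Q}{d\mathbb P}=\varrho(Z_0)\exp\Big\{-\int_0^Hh\,dW-\frac12\int_0^Hh^2\,dt\Big\}.$$

Since $\int_0^H h^2\,dt\le\eta$, this is a probability measure, and $\|\mathbb Q-\mathbb P\|_{TV}\to0$ as $\eta\to0$, uniformly in $H$ and $\Delta$. By Girsanov's theorem and uniqueness in law, $Z$ under $\mathbb Q$ has the law of $Y$ under $\mathbb P$. Hence, under $\mathbb Q$, the process $\sigma_0^2\tilde Y^2/4$ is a stationary CIR process with parameter

$$\theta_1=\big((1+\delta)^2a_0,\ b_0,\ (1+\delta)^2\sigma_0^2\big).$$

This lies in $\Theta$ for small $\eta$ and has the stated separation from $\theta_0$.

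*Step 4: the observation times.* Apply Proposition 1 under $\mathbb P$ with $\tau=\Delta/4$. For each $j\ge0$ with $(3j+2)\tau\le H$, let $t_j$ be the first time in $[(3j+1)\tau,(3j+2)\tau]$ at which $\tilde Y=Y^*$. If there is none, take the left endpoint. These times form a $\Delta$-scheme, with consecutive times between $\Delta/2$ and $\Delta$ apart.

On $\{\zeta>H\}$, equation 6 gives, at all multiples of $\tau$ in $[0,H]$,

$$|u(\tilde Y)-u(Y)|\le5\delta R/\sqrt\tau+\delta\le11\eta.$$

If $11\eta<c_0$, the intermediate value theorem yields $\tilde Y_{t_j}=Y^*_{t_j}$ for all $j$ on that event.

The first experiment observes $\sigma_0^2(Y^*)^2/4$ at the times $t_j$ under $\mathbb P$. The second observes $\sigma_0^2\tilde Y^2/4$ at the same times under $\mathbb Q$. Their data laws are within $\mathbb P(\zeta\le H)+\|\mathbb Q-\mathbb P\|_{TV}$, which is at most $\varepsilon$ for small $\eta$.

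Finally, let the filtration at time $t$ contain all variables from completed windows. Add the past of $Y^*$ in the first experiment, and the past of $(Y,W)$ in the second. In the first case the observed process is Markov by Proposition 1.i. In the second, $W+\int h\,dt$ is a $\mathbb Q$-Brownian motion in this filtration, with the same consequence. In both, $t_j$ is known at time $(3j+3)\tau\le t_j+\Delta/2$. $\square$

**Proof of Proposition 2.**

An admissible $F$ on $\mathbb R^N$ takes values in an interval of length one and depends only on the $N-1$ increments. Differentiating their Gaussian density gives

$$g_F'(1)=\mathbb E\{F(w)\,\mathcal S_N\},\qquad\mathbb E\{\mathcal S_N^2\}\le2N,\qquad\sup_{[1/2,2]}|g_F''|\le CN, \tag{8}$$

where $\mathcal S_N=\sum_{i=2}^N\big((w_i-w_{i-1})^2-1\big)$.

For even $N$, define the *pair statistic*

$$\Psi_N(x)=\frac1N\sum_{i\le N/2}\min\{1,|x_{2i}-x_{2i-1}|\}.$$

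It is admissible. Its mean function does not depend on $N$ and has a positive continuous derivative. We start from $F_0=\Psi_{N_0}$, with $N_0$ large and even.

*The doubling step.* Let $F$ be admissible on $\mathbb R^N$, with $N\ge N_0$. Put

$$q=\lceil\ln N\rceil,\qquad\ell=Nq^4,\qquad s=Nq^8,\qquad N^+=Ns\le N^3.$$

For $x\in\mathbb R^{N^+}$ define a fine and a coarse statistic,

$$U_1(x)=\frac1s\sum_{i=0}^{s-1}F(x_{iN+1},\dots,x_{iN+N}),\qquad U_2(x)=\frac1s\sum_{i=1}^{s}F\Big(\frac{(x_i,x_{i+s},\dots,x_{i+(N-1)s})}{\sqrt s}\Big).$$

By Brownian scaling, both have mean function $g_F$.

Split the indices into consecutive *stretches* of length $\ell$, each containing $q^4$ of the blocks used in $U_1$. Let $\mathcal T$ be the set of $x$ such that, on every stretch,

- the oscillation of $x$ is at most $q\sqrt\ell$, and
- the average of $F$ over the blocks is within $1/q$ of $g_F(1)$.

By the reflection principle and Hoeffding's inequality, for $N_0$ large,

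$$\mathbb P(w\notin\mathcal T)\le Nq^4\big(4e^{-q^2/8}+2e^{-2q^2}\big)\le N^{-10}.$$

Take $x,x'\in\mathcal T$ and write $D_i=|x_i-x_i'|$. Admissibility gives

$$N^+|U_2(x)-U_2(x')|\le\sum_i\min\{1,D_i/\sqrt s\}.$$

We split this sum, and also $N^+(U_1(x)-U_1(x'))$, over the stretches. There are two cases.

1. *All $D_i\ge1$ on the stretch.* The contribution from $U_1$ is at most $2\ell/q$, by the second condition defining $\mathcal T$. The contribution from $U_2$ is at most $\ell$, which here equals $\sum_i\min\{1,D_i\}$.

2. *Some $D_i<1$ on the stretch.* The contribution from $U_1$ is at most $\sum_i\min\{1,D_i\}$, by admissibility. By the first condition, every $D_i$ on the stretch is at most $1+2q\sqrt\ell\le3\sqrt s/q$. Hence $D_i/\sqrt s\le(3/q)\min\{1,D_i\}$, which bounds the contribution from $U_2$.

In both cases the total is at most $(1+3/q)\sum_i\min\{1,D_i\}$. So $U=(U_1+U_2)/(1+3/q)$ is 1-Lipschitz on $\mathcal T$ for the metric $d_{N^+}$. Define

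$$F^+(x)=\inf_{y\in\mathcal T}\{U(y)+d_{N^+}(x,y)\}.$$

This function is 1-Lipschitz, and it is shift-invariant because $\mathcal T$ and $U$ are. It equals $U$ on $\mathcal T$, and $|F^+-U|\le3$ everywhere. By equation 8 and the Cauchy-Schwarz inequality,

$$g_{F^+}'(1)\ge\frac{2g_F'(1)}{1+3/q}-3\sqrt{2N^+}\,N^{-5}\ge\frac{2g_F'(1)}{1+3/q}-\frac1N.$$

*Iteration.* Put $(N_{j+1},F_{j+1})=(N_j^+,F_j^+)$ and $q_j=\lceil\ln N_j\rceil$. Since $q_j\ge2^j\ln N_0$, for $N_0$ large we have

$$2^{-j}g_{F_j}'(1)\ge g_{F_0}'(1)\prod_{i\ge0}(1+3/q_i)^{-1}-\sum_{i\ge0}N_i^{-1}\ge\tfrac12g_{F_0}'(1).$$

On the other hand, $\ln N_{j+1}=2\ln N_j+8\ln q_j$, and $\ln q_j\le j\ln3+C$. So $2^{-j}\ln N_j$ is bounded, and the claim follows. $\square$

**Lemma A.1** *Separating Family.*

For all small $\delta$ there are $N\le\delta^{-1/2}$ and a family $\mathcal F$ of at most $C/\delta$ shift-invariant functions on $\mathbb R^N$, each $C$-Lipschitz for $d_N$, with the following property. If $\sigma,\sigma'\in[\sigma_-,\sigma_+]$ and $|\sigma-\sigma'|\ge\delta$, then

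$$\max_{F\in\mathcal F}|g_F(\sigma)-g_F(\sigma')|\ge c\,\delta\ln(1/\delta).$$

**Proof of Lemma A.1.**

Choose $N=N_j\in[\delta^{-1/6},\delta^{-1/2}]$ from Proposition 2. Let $\mathcal F$ consist of $\Psi_N$ and the functions $F_j(\cdot/v)$, with $v$ in a $\delta$-net of $[\sigma_-,\sigma_+]$.

If $|\sigma-\sigma'|\ge\delta\ln(1/\delta)$, the pair statistic gives the bound. Otherwise take $v$ within $\delta$ of $\sigma$. By equation 8, between $\sigma/v$ and $\sigma'/v$ we have

$$g_{F_j}'\ge c\ln N-CN\delta\ln(1/\delta),$$

which is at least a constant multiple of $\ln(1/\delta)$. Integrating gives the bound. $\square$

**Proof of Theorem 2.**

Take $N$ and $\mathcal F$ from Lemma A.1. Let $K=\lceil\delta^{-6}\rceil$ and $M=NK^2\le\delta^{-13}$. Arrange $\{1,\dots,M^J\}$ in a tree of intervals, in which each internal node has $M$ children of equal length. Every index has $J$ ancestors.

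*The sets.* Consider a node whose children have length $\ell$. Group its children into $K$ consecutive *cells* of $NK$ children each. In a cell, let $y_1,\dots,y_{NK}$ be the values of $x$ at the first index of each child. For $F\in\mathcal F$ define

$$\bar F=\frac1K\sum_{i=1}^KF\Big(\frac{(y_i,y_{i+K},\dots,y_{i+(N-1)K})}{\sqrt{K\ell}}\Big),\qquad\omega=\frac1{NK}\sum_{\text{children }I}\min\Big\{1,\frac{\operatorname{osc}_Ix}{\sqrt{K\ell}}\Big\}.$$

When $x=\sigma w$, we have $\mathbb E\{\bar F\}=g_F(\sigma)$ and $\mathbb E\{\omega\}\le C\delta^3$. The variables $\bar F-g_F(\sigma)$ and $\omega$ are bounded by $C$, and those of disjoint cells are independent.

Call the node *$\sigma$-regular* if the averages over its $K$ cells of $\omega$, and of each $\bar F-g_F(\sigma)$, are at most $\delta^2$ in absolute value. Let $G_\sigma$ be the set of $x$ for which every index has at most $J/4$ ancestors that are not $\sigma$-regular. The set $\{(\sigma,x):x\in G_\sigma\}$ is closed.

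*Part i.* Fix an index, and at each of its ancestors omit the cell containing it. If an ancestor is irregular, then one of the sums over the remaining $K-1$ cells deviates from its mean by at least $K\delta^2/2$, for small $\delta$. By Hoeffding's inequality, this event has probability at most

$$(C/\delta)\exp(-cK\delta^4)\le e^{-1/\delta}.$$

The remaining cells of different ancestors are disjoint, so these $J$ events are independent. The probability that more than $J/4$ of them occur is at most $2^Je^{-J/(4\delta)}\le M^{-2J}$ for small $\delta$. A union bound over the $n$ indices proves part i.

*Part ii.* Let $\mathcal A=\{i:x_i=x_i'\}$. Consider a node that is $\sigma$-regular for $x$ and $\sigma'$-regular for $x'$. Let $p$ be the fraction of its children that do not meet $\mathcal A$.

On a child $I$ that meets $\mathcal A$, the first values of $x$ and $x'$ differ by at most $\operatorname{osc}_Ix+\operatorname{osc}_Ix'$. By the Lipschitz property, the node averages of $\bar F$ for $x$ and $x'$ therefore differ by at most $C(p+2\delta^2)$. Regularity and Lemma A.1 give

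$$c\,\delta\ln(1/\delta)-2\delta^2\le C(p+2\delta^2).$$

So $p\ge p_0:=2c_*\delta\ln M$ for a small constant $c_*$.

We finish with the counting argument used for mean porous sets, cf. Koskela and Rohde (1997). Suppose $\mathcal A$ is nonempty. Descend from the root, choosing uniformly among the children that meet $\mathcal A$. Every index has at least $J/2$ ancestors that are regular for both paths. So each element of $\mathcal A$ is reached with probability at least $M^{-J}(1-p_0)^{-J/2}$. Hence

$$\#\mathcal A\le n(1-p_0)^{J/2}\le n^{1-c_*\delta}.\qquad\square$$

**Proof of Theorem 3.**

In this proof $Y=2\sqrt X$. Away from zero it has diffusion coefficient $\sigma$ and drift $(2a-\sigma^2/2)/Y+bY/2$.

*Part i.* Let $\alpha\le1/60$ be a small constant, and let $[\sigma_-,\sigma_+]$ be the range of $\sigma$ on $\Theta$. We may assume that $\Delta$ is small and that $r\le\min\{\alpha,c_*\delta_0/8\}$. Otherwise the claim holds for any estimator with values in the parameter range, after enlarging $C$. Thus $\Delta^\alpha\le f\le1-\Delta^\alpha$.

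Apply Theorem 2 with $\delta=8r/c_*$. Since $\delta\ge\Delta^\alpha/\ln(1/\Delta)$, we have $M\le\Delta^{-1/4}$. So some power $n=M^J$ lies in $[\Delta^{-1/4},\Delta^{-1/2}]$. Split the $T$ dates into consecutive blocks of length $n$ and a remainder, which has at most $T\Delta^{1/2}$ dates.

A block lasts at most $\Delta^{1/2}$ units of time. By stationarity, $Y$ starts the block in $[\Delta^{1/8},\Delta^{-1/8}]$ except with probability $C\Delta^c$. Until it leaves $[\Delta^{1/8}/2,\,2\Delta^{-1/8}]$, its drift is at most $C\Delta^{-1/8}$ in absolute value. A Brownian motion with the same starting point leaves that interval during the block with probability at most $C\Delta^{1/4}$.

By Girsanov's theorem and Pinsker's inequality, given such a starting point, the law of the block is within $C\Delta^{1/8}$ in total variation of that of a Brownian motion with variance $\sigma^2$. So a block of the vector $(Y_{i\Delta}/\sqrt\Delta)_{i\le T}$ lies outside $G_\sigma$ with probability at most $C\Delta^{4\alpha}$, if $\alpha$ is small enough.

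Call $x\in\mathbb R^T$ *$\sigma$-plausible* if at most $T\Delta^{2\alpha}$ dates lie in the remainder or in blocks outside $G_\sigma$. By Markov's inequality, the true vector is plausible for the true $\sigma$ except with probability $C\Delta^{2\alpha}$.

Suppose $x$ is $\sigma$-plausible, $x'$ is $\sigma'$-plausible and $|\sigma-\sigma'|\ge\delta$. By Theorem 2, the fraction of dates at which they agree is at most

$$2\Delta^{2\alpha}+\Delta^{c_*\delta/4}=2\Delta^{2\alpha}+f^2<f. \tag{9}$$

The last inequality holds for small $\Delta$, because $f(1-f)\ge\Delta^\alpha/2$.

Transform the reported values by $x\mapsto2\sqrt{x_+/\Delta}$. Let $\hat\sigma$ be the infimum of those $\sigma'\in[\sigma_-,\sigma_+]$ for which some $\sigma'$-plausible vector matches all but at most $k$ of them, and let $\hat\sigma=\sigma_+$ if there is none. This is measurable, since projections of closed Euclidean sets are Borel.

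Any matching vector agrees with the true one on at least $m-2k=fT$ dates. When the true vector is plausible, equation 9 therefore gives $|\hat\sigma-\sigma|\le\delta$.

*Part ii.* We may assume $f<1$, and we have $r\le1$. Fix an interior point $\theta_0$ with volatility $\sigma$. Let $\theta_1$ differ from it only in having volatility $\sigma'=\sigma+\eta r$, with $\eta$ small. Let $p\le C\eta r$ be the total variation distance between $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,\sigma'^2)$. Choose $J$ with $2^{J-1}<T\le2^J$.

Construct two Brownian motions on $[0,2^J/T]$, with variances $\sigma^2$ and $\sigma'^2$ and a common starting point, by Lévy's midpoint method. First couple their terminal values maximally. Then couple the midpoints of a dyadic interval maximally whenever all attempts above that interval have succeeded, and draw them independently otherwise. Each attempt involves two normal laws with the same mean and with standard deviations in the ratio $\sigma'/\sigma$. It therefore succeeds with probability $1-p$, independently of the past.

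Let $E_i$ be the event that all $J+1$ attempts above $[(i-1)/T,i/T]$ succeed, and let $Z=\sum_{i\le T}\mathbb I\{E_i\}$. The paths agree on at least $Z$ dates. For small $\eta$ we have $p\le1/4$ and

$$\mathbb P(E_i)=(1-p)^{J+1}\ge f^{1/8}.$$

If $f\ge1/2$, Markov's inequality gives

$$\mathbb P(Z<fT)\le\frac{1-f^{1/8}}{1-f}\le\frac14.$$

Suppose instead that $f<1/2$. Two indices whose smallest common dyadic interval has depth $l$ share at most $l+2$ attempts, and each index has at most $2^{J-l}$ such partners. Therefore

$$\mathbb E\{Z^2\}\le T\,\mathbb P(E_1)^2\sum_{l=0}^J2^{J-l}(1-p)^{-l-2}\le C\,(\mathbb E\{Z\})^2.$$

Since $fT\le2^{-7/8}\,\mathbb E\{Z\}$, the Paley-Zygmund inequality applies. In both cases, $\mathbb P(Z\ge fT)\ge c_2$ for a constant $c_2>0$.

Let the common starting point be uniform on $[A,A+1]$. Choose $A$ so large that both paths stay in $[1,2A]$ during $[0,1]$ except with probability $c_2/2$. On such paths, the law of $Y$ under $\theta_0$ or $\theta_1$ has a density bounded below with respect to the corresponding Brownian law. Indeed, the stationary density is bounded below on $[A,A+1]$, and Itô's formula turns the Girsanov exponent into bounded terms.

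Restrict the Brownian coupling to the event that $Z\ge fT$ and both paths stay in $[1,2A]$, and multiply it by this lower bound. Its marginals are then dominated by the two laws of $Y$. Adding the normalized product of the two remainders completes it to a coupling of these laws. Under this coupling, the paths agree on at least $m-2k$ dates with probability at least a constant $c_3>0$.

On that event, report $m-2k$ common values, $k$ further values from the first path, and $k$ values at still other dates from the second. This is a valid $(m,k)$-report for both paths. Off that event, report truthfully. The two data laws overlap by at least $c_3$. Hence every estimator errs by at least $(\sigma'^2-\sigma^2)/2$, with probability at least $c_3/2$, under one of them.

*The final assertion.* For $H=1$ we have $r=1-\ln(m-2k)/\ln T$. Necessity follows from part ii. Sufficiency follows from part i, after discarding reported values, if needed, until $m-2k\le\lceil T/2\rceil$. $\square$

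**Proof of Corollary 1.**

Consider paths confined to a compact interval in the state space. By Girsanov's theorem and Itô's formula, the law of $Y$ on these paths has a density that is bounded above and below, uniformly in $\theta$. The reference law is Brownian motion with variance $\sigma^2$, started uniformly on the interval. The probability of confinement is continuous in $\theta$ and increases to one as the interval grows. By Dini's theorem it does so uniformly.

*Upper bounds.* For Brownian motion, the realized variance of $\hat Y$ on a grid of step $T^{-1/2}$ has error $O_P(T^{-1/4})$, by the argument of Theorem 1.i. The estimator of Theorem 3.i applies directly to $Y$. In both cases the error is controlled by functionals of the path alone. The upper bound on the density therefore transfers both results.

*Lower bounds.* In each case it suffices to find a sub-probability coupling of the two CIR laws of $2\sqrt X$ with three properties: its mass is bounded below, both paths stay in a fixed compact subset of $(0,\infty)$, and the two paths produce the same data. A constant multiple of this coupling is then dominated by the laws of the new model, and it can be completed as in the proof of Theorem 3.ii.

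For reports, that proof supplies such a coupling. For $1/T$-schemes, use the notation of the proof of Theorem 1.ii. Restrict $\mathbb P\wedge\mathbb Q$ to the event that $\zeta>1$ and that, during $[0,1]$, $Y$ stays in $[1,2]$ and $Y^*$ stays in $[1/2,3]$. On this event $\tilde Y$ stays in $[1,4]$, and the data coincide.

The condition on $Y$ has a fixed positive probability. Given that condition, the one on $Y^*$ fails with probability $o(1)$, since $Y^*$ has a fixed law on continuous paths and equals $Y$ on a grid of mesh $3\tau\to0$. So the mass is bounded below for small $\eta$ and large $T$. $\square$
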